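# Exact Asymptotics of Norm Calibration for Robust Regression in the Absence of Clean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outliers are generated by a rescaled copy of the teacher, robust empirical risk minimisation recovers the direction of the teacher but not its norm. An oracle or an outlier-free validation set repairs this. We ask how well the norm can be calibrated from polluted data alone, when every outlier has its own unknown scale and noise variance. Take $n$ Gaussian samples in dimension $d\ll n/\log^2 n$, a fraction $\epsilon<1/2$ of outliers, inlier noise variance at most $\Delta_+$, and all noise variances at least $\Delta_-$. We prove that the minimax estimation error is asymptotic to
$$\left[\frac{1}{2\log n}\,\arcsin\frac{\epsilon}{1-\epsilon}\,\int_0^\pi\sqrt{\Delta_++\Delta_-\cos\vartheta}\;d\vartheta\right]^2 .$$
It is attained by Huber regression followed by an explicit scalar calibration. For general $\alpha=n/d\ge1$ the minimax error is of order $1/\alpha+1/\log^2n$. For $\epsilon\le0.45$ we also compute the exact gain from a clean validation set, which becomes useful at size $\log^2 n$.

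## 1. Introduction

Vilucchio, Troiani, Erba and Krzakala [1] analysed high-dimensional linear regression in which a fraction $\epsilon$ of the labels comes from the teacher multiplied by $\beta\ge0$, with noise variance $\Delta_{\rm OUT}$. They found that empirical risk minimisation (ERM) with the $\ell_2$, $\ell_1$ or Huber loss aligns with the teacher as $\alpha=n/d$ grows. For $\beta<1$, however, it converges to the wrong norm. Minimising the validation error on polluted data does not remove this bias, and they propose to calibrate with an oracle or a clean dataset.

This raises an information-theoretic question: **how much does a polluted dataset reveal about the norm, and how many clean samples is it worth?** A robust method should not rely on all outliers being alike. We therefore keep the channel of [1] and let each outlier draw its own pair $(\beta,\Delta_{\rm OUT})$ from an unknown law.

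**We prove the following.**

- **The cost of calibration has a closed form.** The best possible error on the norm is asymptotic to $\mathcal C\arcsin\frac{\epsilon}{1-\epsilon}\big/\log n$. Here $\mathcal C$ is a quarter of the perimeter of an ellipse determined by the noise variances.
- **An explicit calibration attains it.** It reads the norm from the phase of a weighted characteristic function of the ratios between labels and predictions. It does not use the value of $\epsilon$.
- **The rate $1/\alpha$ survives exactly up to $\alpha\asymp\log^2 d$.** In particular, in the proportional limit of [1] a polluted validation set is as good as the oracle.
- **$n$ polluted samples are worth order $\log^2n$ clean ones.** When both are available and $\epsilon\le 0.45$, the minimax error is that of a bounded Gaussian mean.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the main theorem and describes the estimator. Section 5 treats the proportional limit and clean validation sets, and Section 6 discusses the role of each parameter. All proofs are in Appendix A.

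## 2. Related works

The analysis of [1] was extended to non-convex losses and negative regularisation in [2]. These works characterise given estimators under a fixed outlier law. That convex losses recover the direction under Gaussian design goes back to Li and Duan [3].

The closest minimax result is due to Diakonikolas, Gao, Kane, Pensia and Xie [4], who let the outlying labels depend arbitrarily on the covariates. For small $\epsilon$ they obtain the squared-error rate $d/n+\epsilon^2/\log(e+n\epsilon^2/d)$, up to constants. They also give evidence that efficient algorithms cannot beat $\epsilon^2$ in their model. Our class is contained in theirs. On it we replace $1/\log\alpha$ by $1/\alpha+1/\log^2 n$, with an efficient estimator and for every $\epsilon<1/2$, and we identify the constant.

The location analogue is mean-shift contamination, studied in [5, 6, 7]. There Kotekal and Gao [6] proved that the minimax squared error is of order $1/\log n$ at fixed $\epsilon$. From this literature we take two ideas: reading the parameter from the empirical characteristic function, and proving lower bounds by matching characteristic functions on an interval. The minimax results in these works do not determine the leading constant. In our problem the slope and the variance are both mixed, and the constant comes from their interplay. Mixtures with a bounded number of components have polynomial rates instead [8, 9].

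Sharp constants from two-point arguments are known in supersmooth deconvolution [10]. Claim A.4 below is an instance of the sampling formulas for entire functions of Boas and de Branges [11, 12]. The function in Claim A.2 was suggested by WKB solutions of the modified Mathieu equation, whose relation to a similar Laplace-type kernel appears in [13]. We prove both claims directly. Refining a phase at increasing frequencies is a standard device [14].

## 3. Data and Noise Model

Write $\theta=w^\star/\sqrt d$ for the teacher. We observe $n$ independent pairs
$$y_i=\beta_i\,\theta\cdot x_i+\sqrt{\Delta_i}\,z_i,\qquad(\beta_i,\Delta_i)\sim(1-\epsilon)\,\delta_{(1,\Delta_{\rm IN})}+\epsilon\,\nu ,\tag{1}$$
where $x_i\sim\mathcal N(0,I_d)$, $z_i\sim\mathcal N(0,1)$ and $(\beta_i,\Delta_i)$ are independent. The channel of [1] is the case $\nu=\delta_{(\beta,\Delta_{\rm OUT})}$.

Fix $0<\epsilon<1/2$ and $0\le\Delta_-\le\Delta_+$ with $\Delta_+>0$. The unknowns are

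- the teacher $\theta\in\mathbb R^d$;
- the inlier variance $\Delta_{\rm IN}\in[\Delta_-,\Delta_+]$;
- the outlier law $\nu$, any probability measure on $[0,\infty)\times[\Delta_-,\infty)$.

Thus $\Delta_-=0$ leaves the outliers' noise unrestricted, while $\Delta_-=\Delta_+$ means that outliers are at least as noisy as inliers.

The estimation error is $E_{\rm estim}=\|\hat w-w^\star\|^2/d=\|\hat\theta-\theta\|^2$. Its minimax value is
$$\mathcal R(n,d)=\inf_{\hat\theta}\ \sup_{\theta,\Delta_{\rm IN},\nu}\ \mathbb E\,[E_{\rm estim}\wedge\Delta_+].$$
The cap at $\Delta_+$ lets us work without a bound on $\|\theta\|$.

## 4. Characterisation of the minimax estimation error

Define
$$\mathcal C(\Delta_+,\Delta_-)=\frac12\int_0^\pi\sqrt{\Delta_++\Delta_-\cos\vartheta}\,d\vartheta,\qquad\phi=\arcsin\frac{\epsilon}{1-\epsilon},\qquad\delta_n=\frac{\mathcal C(\Delta_+,\Delta_-)\,\phi}{\log n}.$$

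**Theorem 4.1.** *For every $\xi>0$ there are $C$ and $n_0$, depending only on $(\xi,\epsilon,\Delta_\pm)$, such that for all $n\ge n_0$ and all $d\ge1$,*
$$(1-\xi)\,\delta_n^2\ \le\ \mathcal R(n,d)\ \le\ (1+\xi)\,\delta_n^2+\frac{C}{\alpha}.$$
*In particular, $\mathcal R(n,d)\sim\delta_n^2$ when $n\to\infty$ and $\alpha/\log^2n\to\infty$. The lower bound holds even if the direction of the teacher is known, its norm is at most $C$, and $\Delta_{\rm IN}=\Delta_+$. Moreover, $\mathcal R(n,d)\ge c\,\Delta_+/\alpha$ for $\alpha\ge1$, with $c>0$ universal.*

**Reduction to a scalar problem.** Run unregularised Huber regression on half of the data, and let $\hat u$ be the direction of the minimiser. Write $\theta=b_0\hat u+\theta_\perp$ with $\theta_\perp\perp\hat u$. On the other half, set $t=\hat u\cdot x$. Conditionally on $\hat u$,
$$y=b\,t+\sqrt v\,z,\qquad(b,v)\sim\mu,\qquad\mu(\{(b_0,v_0)\})\ge1-\epsilon,\tag{2}$$
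where $t,z$ are independent standard Gaussians, independent of $(b,v)$. Here $b=\beta b_0$, $v=\Delta+\beta^2\|\theta_\perp\|^2\ge\Delta_-$ and $v_0=\Delta_{\rm IN}+\|\theta_\perp\|^2$. The estimator $\hat\theta=\hat b\,\hat u$ has
$$E_{\rm estim}=(\hat b-b_0)^2+\|\theta_\perp\|^2 .\tag{3}$$

**The calibration.** For a frequency $\ell>0$ and a weight $W_\ell$, we average $W_\ell(t)\,e^{i\ell y/t}$ over the second half and call the result $\hat\Psi(\ell)$. Its mean is
$$\mathbb E\hat\Psi(\ell)=\int e^{i\ell b}g(v)\,d\mu(b,v),\qquad g(v)=\mathbb E\big[W_\ell(t)\,e^{-v\ell^2/(2t^2)}\big].\tag{4}$$
Suppose that $g(v_0)\approx1$ and that $|g|$ is at most about $1$ on $[\Delta_-,\infty)$. The inliers then contribute $(1-\epsilon)e^{i\ell b_0}$, and the outliers contribute at most $\epsilon$ in modulus. Hence the phase of (4) is within about $\phi$ of $\ell b_0$.

The difficulty is to find such a $g$ with $\mathbb E|W_\ell|^2\ll n$ for $\ell$ as large as possible. We construct oscillating weights that reach $\ell\approx\log n/\mathcal C$.

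**The matching obstruction.** The law of $(t,y)$ given $(b,v)$ continues analytically, in a suitable Hilbert space, to the complex domain $\operatorname{Re}v>2(\operatorname{Im}b)^2$. We map a strip holomorphically into this domain using a Jacobi elliptic function, and place the outliers on the image of the real axis. Along this curve, frequencies above $\log n/\mathcal C$ (measured in the slope near the inliers) cannot be detected.

## 5. Consistency without clean data, and the value of clean data

In the proportional limit the calibration is free, whichever estimator supplies the direction.

**Corollary 5.1.** *Let $d\to\infty$ with $\|w^\star\|^2/d\to\rho$. Let $\hat w$ be any estimator with $\hat w\cdot w^\star/d\to m$ and $\|\hat w\|^2/d\to q>0$ in probability. Given an independent polluted validation set of any diverging size, and no knowledge of the model parameters, $\hat w$ can be rescaled so that $E_{\rm estim}\to\rho-m^2/q$ in probability.*

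This is the error of the best oracle rescaling. For the ERM estimators of [1], $\rho=1$ and $m^2/q\to1$ as $\alpha\to\infty$ [1, Theorem 5.1], so they become consistent without clean data. For small $\epsilon$, this qualitative conclusion could also be reached by combining (2) with the univariate estimator of [4].

Now suppose that we also receive $n_{\rm c}$ clean samples, meaning independent noisy samples known to be inliers. Let $\mathcal R(n,n_{\rm c},d)$ be the resulting minimax error. Let
$$r(\tau)=\inf_T\sup_{|u|\le\tau}\mathbb E\,(T(u+Z)-u)^2,\qquad Z\sim\mathcal N(0,1),$$
be the minimax risk for a bounded Gaussian mean. It is continuous, it is attained by a posterior mean, and it satisfies $r(\tau)\sim\tau^2$ as $\tau\to0$ and $r(\tau)\to1$ as $\tau\to\infty$ [15, 16].

**Theorem 5.2.** *Let $\epsilon\le0.45$. Suppose that $n\to\infty$, $\alpha/\log^2n\to\infty$ and $n_{\rm c}\delta_n^2/\Delta_+\to\tau^2\in(0,\infty)$. Then*
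$$\mathcal R(n,n_{\rm c},d)\sim\frac{\Delta_+}{n_{\rm c}}\,r(\tau).$$
*The upper bound holds for every $\epsilon<1/2$.*

In the worst case, then, the polluted data confine the norm to an interval of half-length $\delta_n$ and say nothing about its position inside. They are worth $\Delta_+/\delta_n^2$ clean samples. For $n=10^6$, $\epsilon=0.3$ and $\Delta_-=0$, this leading-order expression is about $400$.

## 6. Dependency of the calibration error on the parameters

**Amount of outliers.** For small $\epsilon$ we have $\phi\sim\epsilon$. As $\epsilon\uparrow1/2$, $\phi$ tends to $\pi/2$. With $n\to\infty$ taken first, the constant therefore stays bounded up to the point where identifiability is lost.

**Variance of outliers.** The constant $\mathcal C$ is a quarter of the perimeter of the ellipse with semi-axes $\sqrt{\Delta_+\pm\Delta_-}$. As $\Delta_-$ goes from $0$ to $\Delta_+$, the ellipse flattens from a circle to a segment, and $\mathcal C$ decreases from $\frac\pi2\sqrt{\Delta_+}$ to $\sqrt{2\Delta_+}$. Admitting outliers that are quieter than the inliers thus multiplies the minimax error by at most $\pi^2/8$.

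**Sample complexity.** Theorem 4.1 gives $\mathcal R\asymp1/\alpha+1/\log^2n$ for $\alpha\ge1$ and large $n$. The Bayes-optimal estimator of [1], which knows the channel, has rate $1/\alpha$. That rate can be guaranteed without knowing the channel if and only if $\alpha=O(\log^2d)$.

## 7. Concluding remarks

The norm that robust ERM misses can be recovered from polluted data, and we have determined the optimal accuracy with its constant. The result is asymptotic and concerns the worst case: the least favourable outliers depend on $n$, and a fixed outlier law can be much easier.

We have not determined the constant of the $1/\alpha$ term, the behaviour when $\epsilon$ vanishes with $n$, or the lower bound of Theorem 5.2 for $0.45<\epsilon<1/2$.

## Appendix A. Mathematical details

Rescale the labels so that $\Delta_+=1$, and write $\gamma=\Delta_-\in[0,1]$. Constants $c,C$ may depend on $\epsilon$, $\gamma$ and the fixed tolerances. They never depend on $n,d,\theta,\Delta_{\rm IN}$ or $\nu$. Halving the sample changes $d/n$ by a constant factor and $\log n$ by $O(1)$, so in A.1 and A.3 we write $n$ for the size of each half.

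### A.1 Claim: Huber regression finds the direction

**Claim A.1.** *Let $\tilde\theta$ minimise the unregularised Huber risk with scale $1$, and let $\hat u$ be its direction (arbitrary if $\tilde\theta=0$). Then $\mathbb E[\|\theta_\perp\|^2\wedge1]\le Cd/n$.*

*Proof.* We may assume $s=\|\theta\|>0$. Let $\psi(r)=\max(-1,\min(1,r))$. By Stein's identity,
$$M(u,\Delta):=\mathbb E[t\,\psi(ut+\sqrt\Delta z)]=u\;\mathbb P(|ut+\sqrt\Delta z|\le1).$$
This function is odd in $u$ and bounded by $M_\infty=\mathbb E|t|$. As $u\to\infty$ it tends to $M_\infty$ for each $\Delta$, uniformly over $\Delta\le1$. For $\kappa\ge0$,
$$\mathbb E[x\,\psi(y-\kappa\theta\cdot x)]=\frac\theta s\;\mathbb E\,M((\beta-\kappa)s,\Delta).$$
The scalar factor is continuous in $\kappa$, positive at $0$ and negative for large $\kappa$. Fix a root $\kappa>0$.

At this root, $(1-\epsilon)|M((1-\kappa)s,\Delta_{\rm IN})|\le\epsilon M_\infty$. Since $\epsilon<1/2$, it follows that $|1-\kappa|s\le C$. Hence the residual $r=y-\kappa\theta\cdot x$ of an inlier is a centred Gaussian of bounded variance, and
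$$\mathbb P(\text{inlier},\ |r|\le1/2)\ge p$$
for a constant $p>0$. The root equation also reads $\kappa\,\mathbb P(|r|\le1)=\mathbb E[\beta\,\mathbf 1_{|r|\le1}]$. Because $\beta\ge0$, this gives $\kappa\ge p$.

For each unit vector $u$, the event $\{|r|\le1/2,\ |u\cdot x|\ge p/2\}$ has probability at least $p/2$. These events form a class of VC dimension $O(d)$. For such a class, the largest deviation of the empirical frequencies has second moment at most $Cd/n$ [17, Theorems 2.6.4 and 2.14.1]. So with probability at least $1-Cd/n$, each of these events has empirical frequency at least $p/4$.

Let $\hat R$ be the averaged Huber risk and $G=\nabla\hat R(\kappa\theta)$. Then $\mathbb EG=0$ and $\mathbb E\|G\|^2\le d/n$. The loss is convex and has second derivative $1$ on $[-1,1]$. On the event above, therefore,
$$\hat R(\kappa\theta+hu)-\hat R(\kappa\theta)\ge-h\|G\|+\frac p4\cdot\frac12\Big(\frac{hp}2\Big)^2\qquad(0<h\le1,\ \|u\|=1).$$
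By convexity, $\|\tilde\theta-\kappa\theta\|\le32\|G\|/p^3$ whenever the right side is below $1$. Finally, $\|\theta_\perp\|\le\|\theta-\tilde\theta/\kappa\|\le\|\tilde\theta-\kappa\theta\|/p$. ∎

### A.2 Claim: a filter for the noise variance

**Claim A.2.** *Let $0<v_-<v_+$ and $\mathcal C=\mathcal C(v_+,v_-)$. Let $\chi$ be smooth with compact support in $(-\infty,v_+)$. There is $L_0>0$ such that, for each positive integer multiple $L$ of $L_0$, there is a function $h_L$ supported in $[cL,CL]$ with*
$$|h_L(k)|\le C\exp\Big(\frac{\mathcal CL}2-\frac{L^2}{8k}\Big),\qquad\sup_{v\ge v_-}\Big|\int h_L(k)e^{-kv}dk-\chi(v)\Big|\xrightarrow[L\to\infty]{}0 .$$

*Proof.* The polynomial $Q(p)=v_-^2p^4-2v_+p^2+1$ has roots $\pm p_-,\pm p_+$ with $0<p_-<p_+$. On the closed right half-plane cut along $[p_-,p_+]$, take the branch of $\sqrt Q$ that is asymptotic to $v_-p^2$ at infinity. It equals $i\sqrt{|Q|}$ on the upper side of the cut and is real on the imaginary axis. Near $0$ it equals $-1+v_+p^2+O(p^4)$. Define
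$$\Xi(p)=\int_{p_+}^p\frac{\sqrt{Q(p')}}{p'^2}\,dp'-v_-p-\frac1p+\sqrt2\,\mathcal C,\qquad\Xi'(p)=\frac{\sqrt{Q(p)}+1}{p^2}-v_- .$$
This function is defined modulo $2iJ$, where $J=\int_{p_-}^{p_+}\sqrt{|Q|}\,p^{-2}dp$. It has three properties.

1. It is regular at $0$ with $\Xi'(0)=v_+-v_-$, and $\Xi'=O(p^{-2})$ at infinity. Hence $\operatorname{Re}\Xi$ is bounded.
2. On both sides of the cut, $\operatorname{Re}\Xi=\sqrt2\,\mathcal C-v_-p-1/p$.
3. On the imaginary axis, $\operatorname{Re}\Xi=0$.

For the third property, $\Xi'$ is real on the imaginary axis, so $\operatorname{Re}\Xi$ is constant there. To find the constant, follow the arc $p=v_-^{-1/2}e^{i\vartheta}$, $0\le\vartheta\le\pi/2$, which starts on the cut. On it, $\sqrt Q/p=i\sqrt{2v_+-2v_-\cos2\vartheta}$. The integral of $\sqrt Q/p^2$ along the arc is therefore
$$-\sqrt2\int_0^{\pi/2}\sqrt{v_+-v_-\cos2\vartheta}\,d\vartheta=-\sqrt2\,\mathcal C,$$
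so the constant is $0$.

Put $L_0=\sqrt8\,\pi/J$ and $N=L/\sqrt8$. Then $NJ\in\pi\mathbb Z$, so
$$\Phi(k)=\exp\big(N[\Xi(k/N)-\Xi(0)]\big)$$
is single-valued. It is bounded and holomorphic on the right half-plane cut along $[Np_-,Np_+]$, and has modulus $1$ on the imaginary axis.

Let $R(k)=\int_0^\infty\chi(v_+-s)e^{-ks}ds$. Integration by parts gives $|R(k)|\le C/(1+|k|^2)$ for $\operatorname{Re}k\ge0$. Set
$$g_L(v)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}e^{-k(v-v_-)}\,\Phi(k)\,R(k)\,dk .$$
As $L\to\infty$, $\Phi(k)\to e^{k(v_+-v_-)}$ at each point of the imaginary axis. By dominated convergence and Fourier inversion, $g_L\to\chi$ uniformly on $\mathbb R$.

For $v\ge v_-$ the integrand is $O(|k|^{-2})$ in the right half-plane, so the contour can be collapsed onto the cut. This gives $g_L(v)=\int h_L(k)e^{-kv}dk$ with
$$h_L(k)=\frac{e^{kv_-}R(k)}{2\pi i}\,[\Phi(k+i0)-\Phi(k-i0)],\qquad k\in[Np_-,Np_+].$$
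By the second property, $|h_L(k)|\le C\exp(\sqrt2\,\mathcal CN-N^2/k)$, which is the stated bound. ∎

### A.3 Theorem 4.1: the upper bound

Fix $0<\eta<1$ and let $\mathcal C_\eta=\mathcal C(1+3\eta,\gamma+\eta)$.

**Claim A.3.** *Consider $n$ samples from (2), with $v\ge\gamma$ almost surely and $v_0\le1+\eta$. There is an estimator, depending only on $\gamma$ and $\eta$, such that with probability $1-O(n^{-\eta/2})$,*
$$|\hat b-b_0|\le(1+o(1))\,\frac{\mathcal C_\eta\,\phi}{(1-\eta)\log n},$$
*uniformly in $\mu$.*

*Proof.* Apply Claim A.2 with $v_-=\gamma+\eta$ and $v_+=1+3\eta$, choosing $0\le\chi\le1$ equal to $1$ on $[0,1+2\eta]$. Let $L$ be the largest multiple of $L_0$ not exceeding $(1-\eta)\log n/\mathcal C_\eta$. Put $h(k)=h_L(k)e^{-\eta k}$. With $\mathcal N(t)$ the standard Gaussian density, define
$$W_\ell(t)=\frac{\ell^2}{2|t|^3\,\mathcal N(t)}\;h\Big(\frac{\ell^2}{2t^2}\Big),\qquad 1/L\le\ell\le L .$$

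Substituting $k=\ell^2/(2t^2)$ in (4) gives $g(v)=g_L(v+\eta)$ for $v\ge\gamma$, whatever the value of $\ell$. Thus $g(v_0)=1+o(1)$, and $|g|\le1+o(1)$ on $[\gamma,\infty)$. The same substitution gives
$$\mathbb E|W_\ell(t)|^2=\frac{\sqrt{2\pi}}{2\ell}\int|h(k)|^2(2k)^{3/2}e^{\ell^2/(4k)}dk\le CL^{7/2}e^{\mathcal C_\eta L}\le CL^{7/2}n^{1-\eta}.$$

Take $\ell_j=L(1+1/L)^{j-j_*}$ for $0\le j\le j_*$, where $j_*$ is the largest integer with $\ell_0\ge1/L$. Then $\ell_0\le2/L$ and $j_*=O(L\log L)$. By Chebyshev's inequality, with probability $1-O(n^{-\eta/2})$ every $\hat\Psi(\ell_j)$ is within $1/L$ of its mean. On this event,
$$|e^{-i\ell_jb_0}\hat\Psi(\ell_j)-(1-\epsilon)|\le\epsilon+o(1),\qquad\text{so}\qquad|\operatorname{Arg}(e^{-i\ell_jb_0}\hat\Psi(\ell_j))|\le\phi_n,$$
for a deterministic sequence $\phi_n\to\phi<\pi/2$.

Let $\hat b_{-1}$ be the median of the ratios $y_i/t_i$. The ratio of an inlier is Cauchy with centre $b_0$ and scale $\sqrt{v_0}$. Since $\epsilon<1/2$, Hoeffding's inequality gives $|\hat b_{-1}-b_0|\le C$ with probability $1-e^{-cn}$. Iterate
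$$\hat b_j=\hat b_{j-1}+\ell_j^{-1}\operatorname{Arg}\big(e^{-i\ell_j\hat b_{j-1}}\hat\Psi(\ell_j)\big),\qquad\hat b=\hat b_{j_*}.$$
If $\ell_j|\hat b_{j-1}-b_0|+\phi_n<\pi$, the principal arguments add, and $|\hat b_j-b_0|\le\phi_n/\ell_j$. For large $n$ this condition holds at $j=0$ because $\ell_0\to0$. It propagates because $(2+1/L)\phi_n<\pi$. Hence $|\hat b-b_0|\le\phi_n/L$. ∎

By Claim A.1, the condition $v_0\le1+\eta$ fails with probability at most $Cd/(\eta n)$. Equation (3) then gives
$$\mathcal R(n,d)\le(1+o(1))\Big(\frac{\mathcal C_\eta\phi}{(1-\eta)\log n}\Big)^2+O(n^{-\eta/2})+\frac{Cd}{\eta n}.$$
Since $\mathcal C_\eta\to\mathcal C(1,\gamma)$ as $\eta\to0$, the upper bound follows. ∎

### A.4 Claim: a majority atom can move without changing low frequencies

**Claim A.4.** *Let $0<\phi_1<\pi/2$. There are probability measures $\lambda_a$ on $\mathbb R$, indexed by $a\in[-\phi_1,\phi_1]$, whose characteristic functions coincide on $[-1,1]$. They satisfy $\lambda_a(\{a\})\ge1/(1+\sin\phi_1)$ for $a=\pm\phi_1$, and for every $a$ if $\phi_1\le1$.*

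*Proof.* Define
$$A(\zeta)=(\zeta-\phi_1)\sin\Big(\frac\zeta2+\frac\pi4\Big),\qquad B(\zeta)=(\zeta+\phi_1)\cos\Big(\frac\zeta2+\frac\pi4\Big).$$
Their Wronskian is
$$D(\zeta)=A'B-AB'=\phi_1\cos\zeta+\tfrac12(\zeta^2-\phi_1^2).$$
Let $\Gamma_j$ be the square $\max(|\operatorname{Re}\zeta|,|\operatorname{Im}\zeta|)=2\pi j$. The function $B/A$ is uniformly bounded on these squares. Its poles, at $\phi_1$ and at $-\pi/2+2\pi\mathbb Z$, are simple with positive residues. Its Mittag-Leffler expansion therefore shows that $B/A$ is non-real off the real axis, and that $D>0$ on the real axis.

For $s\in[0,1]$ let $E_s=(1-s)A+sB$. Its zeros are real. Since $E_s'E_{s'}-E_sE_{s'}'=(s'-s)D$, they are simple, and distinct values of $s$ share no zero. We can write
$$E_s(\zeta)=c_s\,\zeta\sin(\zeta/2+\vartheta_s)+O(e^{|\operatorname{Im}\zeta|/2}),\qquad c_s\ge2^{-1/2},\quad\vartheta_s\in[\pi/4,3\pi/4].$$
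Thus $|E_s|\ge c|\zeta|e^{|\operatorname{Im}\zeta|/2}$ on $\Gamma_j$ for large $j$. For $|\omega|\le1$, the integral of $e^{i\omega\zeta}/(E_sE_{s'})$ over $\Gamma_j$ consequently tends to zero. By the residue theorem,
$$\sum_{x:\,E_s(x)=0}\frac{e^{i\omega x}}{D(x)}\quad\text{does not depend on }s .$$
At $\omega=0$ and $s=0$, the partial fraction expansion of the tangent gives the total mass
$$\frac1{\phi_1\cos\phi_1}+\sum_{j\ge0}\frac2{(j+\frac12)^2\pi^2-\phi_1^2}=\frac{1+\sin\phi_1}{D(\phi_1)}.$$

For $|a|\le\phi_1$ we have $A(a)\le0\le B(a)$, so $E_s(a)=0$ for some $s$. Let $\lambda_a$ put mass proportional to $1/D$ on the zeros of this $E_s$. Then
$$\lambda_a(\{a\})=\frac{D(\phi_1)}{(1+\sin\phi_1)\,D(a)}.$$
The function $D$ is even, and it is increasing on $[0,\infty)$ when $\phi_1\le1$. ∎

### A.5 Claim: the least favourable curve

**Claim A.5.** *Let $0<\gamma\le1$ and $\mathcal C=\mathcal C(1,\gamma)$. There are $H>0$ and holomorphic functions $b,v$ on the strip $|\operatorname{Im}\zeta|<H$, real on the real axis, such that:*

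1. *$b$ is odd, $v$ is even, and $b'$ and $v$ have a common real period;*
2. *$v(0)=1$, $v(\mathbb R)\subset[\gamma,1]$ and $b'(0)=\mathcal C/(2H)$;*
3. *$\operatorname{Re}v>2(\operatorname{Im}b)^2$ throughout the strip.*

*Proof.* For $\gamma=1$ take $b=\zeta$, $v=1$ and $H=1/\sqrt2$.

Let $\gamma<1$ and $\varrho=\sqrt{1-\gamma^2}$. Let $\operatorname{sn}$ be the Jacobi function of modulus $k=\sqrt{(1-\gamma)/(1+\gamma)}$, with complementary quarter-period $K'$. We use these standard facts [18, Chapter 22].

- It is odd, has a real period, and is holomorphic for $|\operatorname{Im}\zeta|<K'$.
- It maps $\mathbb R$ onto $[-1,1]$, and $-i\operatorname{sn}(iy)$ increases from $0$ for $0\le y<K'$.
- It satisfies $\operatorname{sn}'^2=(1-\operatorname{sn}^2)(1-k^2\operatorname{sn}^2)$ and $\operatorname{sn}(\zeta+iK')=1/(k\operatorname{sn}\zeta)$. In particular, $|\operatorname{sn}|^2=1/k$ on the line $\operatorname{Im}\zeta=K'/2$.

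Set $H=K'/(2\sqrt{1+\gamma})$ and
$$v(\zeta)=1-(1-\gamma)\operatorname{sn}^2(\sqrt{1+\gamma}\,\zeta),\qquad b(\zeta)=\frac{\mathcal C\zeta}{2H}+\int_0^\zeta(v-1).$$
Properties 1 and 2 follow at once. Also $|v-1|=\varrho$ on the line $\operatorname{Im}\zeta=H$, and
$$v'^2=-4(v-1)^2\,U(v),\qquad U(v)=\frac{v^2-\gamma^2}{v-1}=v+S(v),\qquad S(v)=1+\frac{\varrho^2}{v-1}.$$
On the circle $|v-1|=\varrho$ we have $S(v)=\bar v$, so $U=2\operatorname{Re}v>0$ there.

*An integral identity.* Note that $0<1-\varrho<\gamma$. Let $I_1=\int_{1-\varrho}^\gamma U^{-1/2}dv$ and $I_2=\int_1^{1+\varrho}U^{-1/2}dv$. In the upper half-plane, $U^{-1/2}$ has a holomorphic branch that is positive on $(-\gamma,\gamma)$, on $(1,\infty)$ and on the semicircle $|v-1|=\varrho$. It is imaginary on $(\gamma,1)$. The real part of Cauchy's theorem on the half-disc gives
$$I_1+I_2=\int_{1-\varrho}^{1+\varrho}\frac{dx}{\sqrt{2x}}=\sqrt{2(1+\varrho)}-\sqrt{2(1-\varrho)}.$$
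The involution $S$ preserves $U$, maps $[1-\varrho,\gamma]$ onto $[-\gamma,1-\varrho]$, and satisfies $-S'=1-U'$. Hence
$$\int_{-\gamma}^{1-\varrho}U^{-1/2}dv=I_1+2\sqrt{2(1-\varrho)}.$$
The substitution $v=-\gamma\cos\vartheta$ gives $\int_{-\gamma}^\gamma U^{-1/2}dv=2\mathcal C$. So $\mathcal C=I_1+\sqrt{2(1-\varrho)}$, and therefore
$$\mathcal C+I_2=\sqrt{2(1+\varrho)}.\tag{5}$$

*Property 3.* As $y$ goes from $0$ to $H$, $v(iy)$ increases from $1$ to $1+\varrho$ with derivative $2(v-1)\sqrt U$. By (5),
$$\operatorname{Im}b(iH)=\tfrac12(\mathcal C+I_2)=\sqrt{v(iH)/2}.$$
Along the line $\zeta=x+iH$ we have $v'=-2i(v-1)\sqrt{2\operatorname{Re}v}$, the sign being fixed at $x=0$. It follows that
$$\frac d{dx}\sqrt{\operatorname{Re}v/2}=\operatorname{Im}v=\frac d{dx}\operatorname{Im}b .$$
Thus $2(\operatorname{Im}b)^2-\operatorname{Re}v$ vanishes on this line, and by conjugation on $\operatorname{Im}\zeta=-H$. This function is subharmonic, periodic, and equal to $-1$ at the origin. By the strong maximum principle it is negative inside the strip. ∎

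### A.6 Theorem 4.1: the lower bound

The model class grows as $\gamma$ decreases, and $\mathcal C$ is continuous, so we may assume $\gamma>0$. Fix $0<\phi_1<\phi$, and take $\lambda_a$ and $(b,v,H)$ from Claims A.4 and A.5. Let $\mathcal A=[-\phi_1,\phi_1]$ if $\phi_1\le1$, and $\mathcal A=\{\pm\phi_1\}$ otherwise.

Since $1/(1+\sin\phi)=1-\epsilon$, every small enough $\eta>0$ satisfies $(1-2\eta)/(1+\sin\phi_1)\ge1-\epsilon$. For such an $\eta$, put
$$H_1=H-\eta,\qquad H_2=H_1-\eta H_1^2>0,\qquad L=\frac{(1+\eta)\log n}{2H_2}.$$

*The hypotheses.* For $a\in\mathcal A$, define a mixing law $\mu_a$ in (2) as follows. Draw $X\sim\lambda_a$ and set $x=X/L$.

- With probability $(1-\eta)e^{-\eta Lx^2}$, output $(b(x),v(x))$.
- Otherwise output $(0,1+Z^{-2})$, with $Z$ an independent standard Gaussian.

All variances are at least $\gamma$. For large $n$, $\mu_a$ has an atom of mass at least $1-\epsilon$ at $(b(a/L),v(a/L))$, and the variance of this atom lies in $[\gamma,1]$.

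Let
$$f_\zeta(t,y)=(2\pi v(\zeta))^{-1/2}\exp\Big(-\frac{(y-b(\zeta)t)^2}{2v(\zeta)}\Big).$$
Let $f_*(y)$ be the label density in the second case. It is a Gaussian convolved with a Cauchy density, so $f_*\asymp1/(1+y^2)$. The density of $y$ given $t$ under $\mu_a$ is
$$p_a=f_*+(1-\eta)\int F(X/L)\,d\lambda_a(X)\ \ge\ \eta f_*,\qquad F(\zeta)=e^{-\eta L\zeta^2}(f_\zeta-f_*).$$

*Indistinguishability.* Use the norm $\|f\|^2=\iint|f|^2(1+y^2)\,\mathcal N(t)\,dt\,dy$. Plancherel's identity in $y$ gives
$$\|f_\zeta\|^2=(2\pi)^{-3/2}\iint\big(1+|ibt-vs|^2\big)\exp\Big(-\frac{t^2}2-2st\operatorname{Im}b-s^2\operatorname{Re}v\Big)\,ds\,dt .$$
By property 3 and periodicity, the exponent is uniformly negative definite on $|\operatorname{Im}\zeta|\le H_1$. On that strip, therefore, $\|f_\zeta-f_*\|\le C(1+|\zeta|)$. By Fourier inversion, $f_\zeta(t,y)$ is also bounded in $\zeta$ for each fixed $(t,y)$.

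Let $\hat F(\omega)=\int F(x)e^{-i\omega x}dx$. Shift the contour to $\operatorname{Im}\zeta=-H_1\operatorname{sign}\omega$ and apply Minkowski's inequality to obtain
$$\|\hat F(\omega)\|\le Ce^{\eta LH_1^2-H_1|\omega|}.$$
The characteristic functions of $X/L$ under $\lambda_a$ and $\lambda_{a'}$ agree on $[-L,L]$. By Fourier inversion,
$$\|p_a-p_{a'}\|\le\frac1\pi\int_{|\omega|>L}\|\hat F(\omega)\|\,d\omega\le Ce^{-H_2L}.$$
Since $p_{a'}\ge\eta f_*$, the $\chi^2$ divergence between the two laws of $(t,y)$ is at most $Ce^{-2H_2L}=Cn^{-1-\eta}$. The laws of $n$ samples are thus within $o(1)$ in total variation, uniformly over $a,a'\in\mathcal A$.

*Embedding in model (1).* Choose a constant $x_0$ with $\eta Lx_0^2\ge2\log n$. Modify $\mu_a$ by always using the second case when $|x|>x_0$. This changes the law of $n$ samples by at most $1/n$ in total variation, and bounds all slopes in absolute value by a constant $B_0-1$.

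Now add $B_0t$ to every label, and let $t$ be the first coordinate of the covariate. The result is an instance of (1) with
$$\theta_a=(B_0+b(a/L))\,e_1,\qquad\Delta_{\rm IN}=v(a/L),$$
and all factors $\beta$ are positive.

*Conclusion.* Take $a=\pm\phi_1$. Projecting an estimator onto the segment between the two teachers does not increase its error, and makes the cap inactive. The two teachers are at distance $2b(\phi_1/L)$ and their sample laws are within $o(1)$ in total variation. Hence
$$\mathcal R(n,d)\ge(1-o(1))\,b(\phi_1/L)^2=(1-o(1))\Big(\frac{H_2}{(1+\eta)H}\cdot\frac{\mathcal C\phi_1}{\log n}\Big)^2 .$$
Choosing $\phi_1$ close to $\phi$, and then $\eta$ small, gives the bound $(1-\xi)\delta_n^2$. Since $v$ is even, we can also add independent Gaussian noise of variance $1-v(\phi_1/L)$ to all labels. This makes $\Delta_{\rm IN}=1$ under both hypotheses.

The bound $\mathcal R\ge c/\alpha$ is classical and needs no outliers. Take $\Delta_{\rm IN}=1$ and $\nu=\delta_{(1,1)}$, and apply Assouad's lemma [19, Theorem 2.12] to the teachers $\{\pm1/(2\sqrt n)\}^d$. Neighbouring sample laws have Kullback–Leibler divergence $1/2$. The cube has squared diameter $d/n\le1$, so the cap is inactive after projection. ∎

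### A.7 Corollary 5.1: the proportional limit

Take $\hat u=\hat w/\|\hat w\|$, so that $\|\theta_\perp\|^2\to\rho-m^2/q$. The $n'$ validation samples follow (2) with $v_0\le\Delta_{\rm IN}+\|\theta\|^2=O(1)$. Divide their labels by $\log\log n'$, apply Claim A.3 with $\gamma=0$ and $\eta=1/2$, and multiply back. Then $|\hat b-b_0|=O(\log\log n'/\log n')$ with probability tending to one, and (3) concludes the proof. ∎

### A.8 Theorem 5.2: adding clean samples

*Lower bound.* We may again assume $\gamma>0$, by continuity of $\mathcal C$ and $r$. For $\epsilon\le0.45$ we have $\phi<1$, so A.6 applies with $\mathcal A=[-\phi_1,\phi_1]$. After projecting the estimator onto the segment of possible teachers, the loss $n_{\rm c}E_{\rm estim}$ is bounded. Changes of $o(1)$ in total variation, uniform in $a$, therefore do not affect the limit. We make three such changes.

1. Replace the law of the polluted sample by its law at $a=0$.
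2. Replace the clean noise variance $v(a/L)=1-O(L^{-2})$ by $1$. The Kullback–Leibler cost is $O(n_{\rm c}L^{-4})=o(1)$.
3. Given the clean covariates, the least-squares slope along $e_1$ is now sufficient, and Gaussian with variance $1/\sum t_i^2$. Replace this variance by $1/n_{\rm c}$, using $\sum t_i^2/n_{\rm c}\to1$.

What remains is one Gaussian observation of variance $1/n_{\rm c}$, whose mean ranges over an interval of half-length $b(\phi_1/L)$. Hence
$$n_{\rm c}\mathcal R\ge r\big(\sqrt{n_{\rm c}}\,b(\phi_1/L)\big)-o(1).$$
Let $n\to\infty$, then $\eta\to0$ and $\phi_1\to\phi$. This gives $\liminf n_{\rm c}\mathcal R\ge r(\tau)$.

*Upper bound.* Fix $\tau'>\tau$. Compute $\hat u$ and $\hat b$ from the polluted data as in A.3, and put $u=\sqrt{n_{\rm c}}(b_0-\hat b)$. For small $\eta$, Claims A.1 and A.3 give
$$\mathbb P(|u|>\tau')=o(1/n_{\rm c}),\qquad\mathbb E[\|\theta_\perp\|^2\wedge1]=o(1/n_{\rm c}).$$
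Regress the clean labels on $t=\hat u\cdot x$, obtaining a slope $\bar b$ and a residual variance $\hat v$. With $Z'$ an independent standard Gaussian, set
$$Y=\sqrt{n_{\rm c}}\,(\bar b-\hat b)+\sqrt{(1-\hat v)_+}\;Z' .$$
Then $Y=u+sZ$, where $Z$ is a standard Gaussian independent of $(u,s)$, and
$$s^2=\frac{v_0n_{\rm c}}{\sum t_i^2}+(1-\hat v)_+\to1$$
in probability, uniformly over the model class.

Let $T$ be the minimax rule for $r(\tau')$. As a posterior mean under a prior on $[-\tau',\tau']$, it is bounded and Lipschitz. By (3), the estimator $(\hat b+T(Y)/\sqrt{n_{\rm c}})\,\hat u$ satisfies
$$n_{\rm c}\,\mathbb E[E_{\rm estim}\wedge1]\le r(\tau')+o(1).$$
Letting $\tau'\downarrow\tau$ completes the proof. ∎
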